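# A Short Proof of Optimal Node Deployment for Wirelessly Powered Sensor Networks with Sufficient Battery Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Du, Xiao, and Fischione studied how few sensor nodes a single wireless charger can keep alive forever. Their main theorem states that greedy deployment, charging the region of least lifetime, and activating the node of most energy are jointly optimal when the initial energies reach a threshold. Their proof also assumes that no battery is overcharged, which the statement omits. We show that the statement is false without an additional hypothesis. We then give a short, self-contained proof, with the original algorithms and threshold, under the no-overcharge assumption. The same proof allows overcharging when the battery capacity is at least twice the threshold plus the energy of one slot of data transmission. The factor two cannot be lowered. The proof rests on one concavity inequality, one virtual battery per region, and one count of charges.

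***Index Terms*—** Wirelessly powered sensor networks, node deployment, wireless energy transfer, deadline scheduling

## I. INTRODUCTION

A wirelessly powered sensor network (WPSN) is recharged by wireless energy transfer (WET) from a base station. When the base station cannot sustain one node per monitored region, redundant nodes can help, because the nodes of a region harvest from the same beam and share the sensing work. It is natural to ask for the fewest nodes that make the network immortal.

Du, Xiao, and Fischione [1] answered with three greedy rules: greedy-based deployment (GBD), W-scheduling, and Max-Activation. Their main result [1, Theorem 3] says that these rules are jointly optimal if every battery starts above an explicit threshold. Its proof goes through [1, Lemma 8], which assumes that no battery is overcharged. The theorem does not repeat this assumption, and, as we show, it is false as printed. We therefore prove it with that assumption restored, and also under a capacity bound that can be checked in advance.

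The contributions are as follows:

- We prove the main theorem of [1], with its algorithms and its initial-energy threshold, when no overcharge occurs. The proof uses no result from [1] or elsewhere.
- The same proof covers runs with overcharges when the capacity is at least twice the threshold plus one slot's transmission energy. This case permits batteries that start full.
- We give a counterexample to the printed statement, and we show that the factor two is best possible.

Section II reviews related works, and Section III gives the model. Section IV treats deployment. Section V treats scheduling and states the main theorem. Section VI contains the negative results, and Section VII concludes. Appendix A is the whole proof of the main theorem. Appendix B proves the negative results.

## II. RELATED WORKS

The model, the algorithms, the necessary condition for immortality, and the split into deployment and scheduling are all from [1]. So is the idea of representing a region by a virtual node. A preliminary version [2], as described in [1], uses the same framework without static energy consumption. We know of no other proof of the theorem.

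For deployment, GBD is an instance of marginal allocation, and we use the Lagrangian argument of Fox [3]. That argument needs diminishing gains, which we obtain from a single inequality.

For scheduling, our count of charges adapts the analysis of earliest-deadline-first scheduling by Liu and Layland [4]. Kuszmaul [5, Theorem 4.1] gives a short version of that analysis for the fixed-rate cup game. These results do not apply directly here, because W-scheduling looks at the weakest node of each region, and that node does not lose energy at a constant rate. Our new ingredient is a virtual battery that obeys a constant-rate recursive bound, even when the real batteries overflow.

The scheduling proof in [1] instead bounds the number of slots between consecutive charges of region $i$ by $\sum_{j\ne i}h_j/h_i$, where $h_i$ is the load defined below. That bound overlooks rounding. For two single-node regions with loads $2/3$ and $1/3$, it equals $1/2$ for the first region, although a whole slot must sometimes go to the second. We need no such bound. Table I compares the two proofs.

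**TABLE I. Comparison of the proofs**

| Step | In [1] | Here |
|---|---|---|
| Necessary condition | Energy balance | The same |
| Shape of the load | Two derivatives, three cases, a restricted problem (Lemmas 2–5) | One inequality |
| Optimality of GBD | Repeated exchanges (Lemma 7, Theorem 1) | One telescoping sum |
| Immortality | Recharge-time bound, transition stage, stable stage (Lemma 8, Theorem 2) | Virtual battery and one count |
| Overcharge | Assumed absent | Absent, or allowed under a capacity bound |

Our counterexample uses a density argument of the kind found in pinwheel scheduling [6]. Our capacity lower bound uses rationally independent rates, which are familiar from the chairman assignment problem [7], [8].

## III. SYSTEM MODEL AND PROBLEM FORMULATION

There are $N$ regions. A *deployment* is a vector $\mathbf x$ of positive integers, where $x_i$ is the number of nodes in region $i$. Its size is $X=|\mathbf x|=\sum_i x_i$.

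In each slot $t=0,1,\dots$, exactly one region is charged, as indicated by $y_i(t)\in\{0,1\}$. Exactly one node of each region is active, as indicated by $z_{ij}(t)\in\{0,1\}$. Every node spends $c>0$ per slot, and the active node of region $i$ spends a further $c_i>0$.

A charge delivers a total of $\alpha_i g(x_i)$ to region $i$, shared equally, where $\alpha_i>0$. The function $g$ is concave on $[1,\infty)$, with $g(1)=1$ and $0\le g'\le1$. Define

$$
a_i=\frac{\alpha_i g(x_i)}{x_i}\le\alpha_i,\qquad d_i=c+\frac{c_i}{x_i},\qquad h_i(x_i)=\frac{d_i}{a_i}=\frac{c_i+cx_i}{\alpha_i g(x_i)}.
$$

These are the charge per node, the mean consumption per node, and the *load* of the region. The total load is $H(\mathbf x)=\sum_i h_i(x_i)$.

With battery capacity $B$, the energy of node $j$ in region $i$ starts at a finite value $E_{ij}(0)\le B$ and follows

$$
E_{ij}(t+1)=\min\{E_{ij}(t)+a_iy_i(t),\,B\}-c_iz_{ij}(t)-c. \tag{1}
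$$

An *overcharge* occurs when $E_{ij}(t)+a_iy_i(t)>B$. The WPSN is *immortal* if $E_{ij}(t)\ge0$ for all $i,j,t$. The joint problem [1, Problem (2)] is

$$
\min_{\mathbf x,\mathbf y,\mathbf z}\ |\mathbf x|\quad\text{subject to the WPSN being immortal.} \tag{2}
$$

The following necessary condition is from [1]. We reprove it for completeness.

**Lemma 1.** *Every immortal WPSN satisfies $H(\mathbf x)\le1$, whatever its initial energies.*

## IV. NODE DEPLOYMENT

Let $\delta_i(n)=h_i(n)-h_i(n+1)$ be the gain from adding a node to region $i$ when it has $n$ nodes. Write $\delta_i^+=\max\{\delta_i,0\}$. (The gain is misprinted where [1] defines it. This is the form used in the proof of [1, Lemma 7].)

**GBD algorithm.** Start from $\mathbf u=(1,\dots,1)$. While $H(\mathbf u)>1$, add a node to a region with the largest gain $\delta_i(u_i)$, or report infeasibility if no gain is positive. Return $\mathbf u$.

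The version in [1] first tests whether $\sum_i\inf_n h_i(n)\le1$. This test is passed whenever some deployment has $H\le1$, so it does not affect what follows.

The loads need not be convex everywhere, but the following property is enough.

**Lemma 2.** *For each $i$, the sequence $\delta_i^+(1),\delta_i^+(2),\dots$ is nonincreasing.*

**Theorem 1.** *If some deployment satisfies $H\le1$, then GBD returns such a deployment of minimum size.*

## V. WET SCHEDULING AND NODE ACTIVATION

Fix a deployment. Let $E_i(t)=\min_jE_{ij}(t)$, and call $L_i(t)=E_i(t)/d_i$ the *lifetime* of region $i$. The two scheduling rules of [1] are as follows. We allow ties to be broken arbitrarily.

**W-scheduling.** In slot $t$, charge a region with the smallest $L_i(t)$.

**Max-Activation.** In each region, activate a node with the largest $E_{ij}(t)$.

Think of the nodes of a region as waiting in a queue to be activated, and credit each node with $c_i/x_i$ for every place it stands from the front. Formally, a *ranking* $r$ assigns the numbers $0,\dots,x_i-1$ bijectively to the nodes. The *virtual battery* of region $i$ is

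$$
V_i(t)=\max_{r}\ \min_j\Big\{E_{ij}(t)+r_j\frac{c_i}{x_i}\Big\}.
$$

It is used only in the analysis. It stays close to the weakest real battery, and it does at least as well as a single node that consumes $d_i$ per slot.

**Lemma 3.** *Under Max-Activation and any charging schedule,*

$$
E_i(t)\le V_i(t)\le E_i(t)+(x_i-1)\frac{c_i}{x_i},\qquad V_i(t)\le\max_jE_{ij}(t), \tag{3}
$$

$$
V_i(t+1)\ge\min\{V_i(t)+a_iy_i(t),\,B\}-d_i. \tag{4}
$$

We need **either one** of the following conditions:

- **(C1)** No overcharge occurs during the run. This is the assumption of [1, Lemma 8], and it includes $B=\infty$.
- **(C2)** $B\ge Xd_i+a_i+c_i$ for every $i$.

**Theorem 2.** *Let $H(\mathbf x)\le1$ and $(X-1)d_i\le E_{ij}(0)\le B$ for all $i,j$. If (C1) or (C2) holds, then W-scheduling and Max-Activation make the WPSN immortal.*

The initial-energy threshold of [1] is

$$
E_i^b=\max\{Xd_i,\ \alpha_i\}.
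$$

It exceeds the one in Theorem 2. Note also that $B\ge 2E_i^b+c_i$ for all $i$ implies (C2). We can now state the main theorem.

**Theorem 3.** *If Problem (2) is feasible, then GBD returns a deployment. Whenever GBD returns a deployment $\mathbf x$, suppose that $E_i^b\le E_{ij}(0)\le B$ for all $i,j$, and that (C1) or (C2) holds. Then $\mathbf x$, W-scheduling, and Max-Activation form an optimal solution of Problem (2).*

## VI. LIMITS ON THE BATTERY CAPACITY

The printed statement of [1, Theorem 3] is our Theorem 3 without (C1) or (C2). It is false, and the informal assumption $B\gg c_i$ made in [1] does not repair it.

**Proposition 1.** *There are feasible two-region instances of Problem (2), with $B/c_i$ arbitrarily large, in which the GBD deployment satisfies $E_i^b\le E_{ij}(0)\le B$ but is not immortal under any schedule.*

Next, we show that the capacity we ask for cannot be substantially reduced in general.

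**Proposition 2.** *Let $N\ge2$ and $x_i=\alpha_i=1$ for all $i$. Suppose that $d_1,\dots,d_N$ sum to $1$ and are linearly independent over $\mathbb Q$. If some schedule makes the WPSN immortal, then $B\ge2-2/N$.*

In these instances $H=1$, so GBD returns $(1,\dots,1)$. The $d_i$ can be chosen arbitrarily close to $1/N$. Then every $E_i^b$ is arbitrarily close to $1$, and $c_i<d_i$. Letting $N$ grow shows that no smaller constant can replace $2$ in the sufficient condition $B\ge2E_i^b+c_i$.

## VII. CONCLUSIONS AND FUTURE WORKS

We gave a short proof that the three greedy rules of [1] are jointly optimal under the original initial-energy threshold, provided that no overcharge occurs or that the capacity satisfies (C2). Some such proviso is necessary, and (C2) is asymptotically tight in the worst case. We have not determined the optimal deployment for smaller batteries, where the total load alone does not decide immortality.

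## APPENDIX A: PROOF OF THE MAIN THEOREM

### A. Lemma 1

*Proof:* Suppose that region $i$ is charged $n_i$ times in the first $T$ slots. Summing (1) over its nodes and over these slots gives

$$
0\le\sum_jE_{ij}(0)+\alpha_ig(x_i)\,n_i-(c_i+cx_i)\,T.
$$

Divide by $\alpha_ig(x_i)T$, sum over $i$ using $\sum_in_i=T$, and let $T\to\infty$. ∎

### B. Lemma 2

*Proof:* Let $n\ge2$. Since $gh_i$ is affine, $g$ is concave, and $h_i>0$,

$$
g(n-1)h_i(n-1)+g(n+1)h_i(n+1)=2g(n)h_i(n)\ge\big(g(n-1)+g(n+1)\big)h_i(n).
$$

This rearranges to $g(n-1)\delta_i(n-1)\ge g(n+1)\delta_i(n)$. As $0<g(n-1)\le g(n+1)$, we get $\delta_i(n-1)\ge\delta_i(n)$ whenever $\delta_i(n)>0$. ∎

### C. Theorem 1

*Proof:* Fix any deployment $\mathbf w$ with $H(\mathbf w)\le1$. For an iterate $\mathbf u$ of GBD, put $\lambda=\max_i\delta_i^+(u_i)$.

By Lemma 2, $\delta_i(n)\le\lambda$ for $n\ge u_i$, and $\lambda$ never increases during the run. For $n<u_i$, the gain $\delta_i(n)$ was the value of $\lambda$ at an earlier iterate, so $\delta_i(n)\ge\lambda$. Telescoping gives $h_i(u_i)-h_i(w_i)\le\lambda(w_i-u_i)$, whichever of $u_i,w_i$ is larger. Hence

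$$
H(\mathbf u)-H(\mathbf w)\le\lambda\,(|\mathbf w|-|\mathbf u|).
$$

If $H(\mathbf u)>1$, the left side is positive, so $\lambda>0$ and $|\mathbf u|<|\mathbf w|$. Thus GBD never reports infeasibility, and it adds a node only while $|\mathbf u|<|\mathbf w|$. It starts at size $N\le|\mathbf w|$, so it stops with $H(\mathbf u)\le1$ and $|\mathbf u|\le|\mathbf w|$. ∎

### D. Lemma 3

*Proof:* The bounds (3) hold for every ranking. For the two upper bounds, consider the weakest node and the node of rank $0$, respectively.

For (4), take a ranking $r$ that attains $V_i(t)$, and let $q$ be its node of rank $0$. We may assume that $q$ is the active node. Otherwise, exchange the ranks of these two nodes. Since the active node has the most energy, both affected terms are then at least $E_{iq}(t)\ge V_i(t)$.

Now move the active node to the back of the queue. That is, use the ranking $r'_j=r_j-1+x_iz_{ij}(t)$. By (1), every node $j$ satisfies

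$$
\begin{aligned}
E_{ij}(t+1)+r_j'\frac{c_i}{x_i}
&=\min\{E_{ij}(t)+a_iy_i(t),\,B\}+r_j\frac{c_i}{x_i}-d_i\\
&\ge\min\{V_i(t)+a_iy_i(t),\,B\}-d_i. \qquad ∎
\end{aligned}
$$

### E. Theorem 2

*Proof:* Write $h_i=h_i(x_i)$ and $W_i=V_i/d_i$. By (3) and $c_i/x_i\le d_i$,

$$
L_i(t)\le W_i(t)\le L_i(t)+x_i-1. \tag{5}
$$

Fix a time $T$ and a region $k$. We show that $L_k(T)\ge0$. Let $s\le T$ be the last time at which $W_i(s)\ge X-1$ for all $i$. It exists because time $0$ qualifies.

*No virtual battery overflows in slots $s,\dots,T-1$.* Suppose that $V_i(t)+a_iy_i(t)>B$ in such a slot. Since $V_i(t)\le\max_jE_{ij}(t)\le B$, region $i$ is being charged and an overcharge occurs. This is impossible under (C1). Under (C2), (3) gives

$$
E_i(t)\ge V_i(t)-c_i>B-a_i-c_i\ge Xd_i.
$$

Region $i$ has the smallest lifetime, so $V_m(t)\ge Xd_m$ for every region $m$. As also $B\ge Xd_m$, (4) gives $W_m(t+1)\ge X-1$ for every $m$. This contradicts the choice of $s$.

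*Counting the charges.* Define $D_i(t)=W_i(t)-(X-1)+(t-s)$. By the choice of $s$, the previous step, and (4),

$$
D_i(s)\ge0,\qquad D_i(t+1)\ge D_i(t)+y_i(t)/h_i\quad(s\le t<T). \tag{6}
$$

Let $n_i$ be the number of charges of region $i$ in slots $s,\dots,T-1$, and put $\tau=D_k(T)$. By (6), $\tau\ge0$ and $n_k\le h_k\tau$.

Suppose that a region $i\ne k$ receives the last of its $n_i$ charges in slot $t$. Then $L_i(t)\le L_k(t)$, so (5) and (6) give

$$
\frac{n_i-1}{h_i}\le D_i(t)\le D_k(t)+x_i-1\le\tau+x_i-1.
$$

Since $h_i\le1$, it follows that $n_i\le h_i\tau+x_i$. This also holds when $n_i=0$. Summing over all regions and using $\sum_ih_i\le1$, we obtain

$$
T-s=\sum_in_i\le\tau+X-x_k=W_k(T)+(T-s)-(x_k-1).
$$

Hence $W_k(T)\ge x_k-1$, and (5) gives $L_k(T)\ge0$. ∎

### F. Theorem 3

*Proof:* If Problem (2) is feasible, then GBD returns a deployment by Lemma 1 and Theorem 1. A returned deployment has $H\le1$, so it is immortal by Theorem 2. Any other immortal deployment has $H\le1$ by Lemma 1, so it is no smaller by Theorem 1. ∎

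## APPENDIX B: PROOFS OF THE NEGATIVE RESULTS

### A. Proposition 1

*Proof:* Take an integer $M\ge11$, and set

$$
B=M+\tfrac12,\quad c=c_1=c_2=\tfrac12,\quad\alpha_1=B,\quad\alpha_2=\frac{B}{B-1},\quad g(x)=2-\frac1x.
$$

Let all batteries start full. (Rescaling all energies makes $\alpha_i<1$, if desired.) Then $H(1,1)=1/B+(B-1)/B=1$, so GBD returns $(1,1)$. For this deployment, $d_1=d_2=1$, $E_1^b=B$, and $E_2^b=2$. The threshold condition therefore holds.

Suppose that some schedule makes $(1,1)$ immortal. From time $1$ on, region 1 holds at most $B-1<M$. It must therefore be charged at least once in any $M$ consecutive slots after slot $0$. So region 2 receives at most $q(M-1)$ charges in slots $1,\dots,qM$, and

$$
E_2(qM+1)\le B+q(M-1)\frac{B}{B-1}-qM=B-\frac{q}{2(B-1)}.
$$

This is negative for large $q$, a contradiction.

The instance is nevertheless feasible. The deployment $(2,1)$ has $a_1=3B/4$ and $d_1=3/4$, so $H(2,1)=1$. Condition (C2) reads $B\ge11/4+3B/4$ and $B\ge7/2+B/(B-1)$, and both hold for $B\ge11$. By Theorem 2, $(2,1)$ is immortal. Finally, $B/c_i=2M+1$ is arbitrarily large. ∎

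### B. Proposition 2

We use Kronecker's theorem [9, Theorem 442]: if $1,\theta_1,\dots,\theta_m$ are linearly independent over $\mathbb Q$, then for every $t_0$ the points $(t\theta_1,\dots,t\theta_m)$, with integer $t>t_0$, are dense modulo $1$.

*Proof:* Let $w_i(t)$ be the energy lost to overcharges in region $i$ before time $t$. Every slot offers one unit of energy and consumes one unit. Hence the total energy satisfies

$$
S(t)=S(0)-\sum_iw_i(t)\ge0.
$$

So each nondecreasing sequence $w_i(t)$ converges, and $S(t)$ tends to a limit $S$. Each slot loses at least $1-B$, so $B\ge1$. We may assume that $B<2$.

Fix $\theta\in(B-1,1)$. We have $E_i(t)\equiv E_i(0)-td_i-w_i(t)\pmod 1$, and $1,d_1,\dots,d_{N-1}$ are linearly independent over $\mathbb Q$. Kronecker's theorem gives times tending to infinity along which $E_i(t)\to\theta$ modulo $1$ for all $i<N$. The only point of $[0,B]$ congruent to $\theta$ is $\theta$ itself, so $E_i(t)\to\theta$ along these times. Therefore

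$$
(N-1)\theta\le S\le(N-1)\theta+B.
$$

Let $\theta\to1$ in the first inequality and $\theta\to B-1$ in the second. This yields $N-1\le(N-1)(B-1)+B$, that is, $B\ge2-2/N$. ∎
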